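# A Complete Constraint Model for Causal Discovery on Path Spaces with Arbitrary Latent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which graphs of direct causal edges are compatible with the observed coordinates of a stochastic differential equation (SDE) when any number of other coordinates is hidden. We treat smooth state-dependent SDEs with independent nondegenerate noise, allow cycles, and assume neither faithfulness nor genericity. The central object is the vector field obtained by dividing each drift by its noise variance. Latent processes can neither conceal nor imitate its curl, but they can add an arbitrary gradient to it. It follows that a graph is compatible with an observed law if and only if explicit constraints hold, each involving at most four processes. In the absence of two-cycles, bivariate laws identify the true skeleton, and an edge can be oriented exactly when it acts on the noise or interacts with a second observed parent. Independent, fully supported initial values orient all remaining edges. For $d$ observed processes and signal strength $\kappa$, the constraints can be learned in polynomial time from $O(\kappa^{-4-\varepsilon}\log d)$ paths, and $\Omega(\kappa^{-4}\log d)$ paths are necessary.

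## 1 Introduction and Related Work

Recordings of genes, neurons or prices cover only part of the system that produced them. When two recorded processes move together, one may act on the other, or both may be tied to something unrecorded. Causal discovery aims to tell these situations apart.

For static variables, the standard approach uses conditional independences. Under faithfulness it recovers a Markov equivalence class of graphs (Verma and Pearl, 1990; Spirtes et al., 2000). It has three well-known limitations. A hidden common cause can mimic an edge. Faithfulness does not give uniform consistency (Robins et al., 2003). Conditional independence cannot be tested without further assumptions (Shah and Peters, 2020).

In a fully observed diffusion, the generator determines the effects of interventions (Hansen and Sokol, 2014). Under partial observation, the theory has largely followed the static pattern. Local independence leads to equivalence classes of directed mixed graphs (Mogensen et al., 2018; Mogensen and Hansen, 2020), and deciding this equivalence is coNP-complete (Mogensen, 2023).

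A more recent line of work uses independences between path segments. Manten et al. (2024) gave a test for them. Manten et al. (2025) introduced E-separation, which relates them to cyclic, partially observed SDEs. Kempf et al. (2026) refined this criterion to W-separation and characterized its equivalence classes, and Boeken and Mooij (2026) proved further Markov properties and a do-calculus. However, one hidden process that drives all observed processes removes every nontrivial separation from these models. Other results handle hidden components in linear models, using sparsity, non-Gaussian noise or instruments (Jalali and Sanghavi, 2012; Geiger et al., 2015; Garcez Vicente and Salehkaleybar, 2026).

This leaves a basic question. *Given the entire observed law, and no knowledge of the latent processes, what can be concluded about which observed variables enter which equations?*

We answer it for smooth state-dependent SDEs. **(i)** We give constraints on the observed law that hold whatever the latent processes are (Proposition 3.4). **(ii)** We prove that they are complete for every law in the class: if a graph satisfies them, then an SDE respecting that graph reproduces the law exactly (Theorems 3.5 and 3.7). **(iii)** For graphs without two-cycles, we identify the true skeleton and determine precisely which edges can be oriented (Theorem 3.9 and Proposition 3.10). **(iv)** We give an algorithm without conditional independence tests whose sample complexity is nearly optimal (Theorems 4.1 and 4.2).

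Several ingredients are classical. The curl of the drift is one of the reciprocal characteristics of a fully observed diffusion (Krener, 1988; Clark, 1991), and its expression as a commutator of velocities is familiar from electromagnetism (Dyson, 1990). Signed areas have been used to measure lead and lag (Baryshnikov and Schlafly, 2016; Glad and Woolf, 2021). Our latent processes are built by intertwining (Rogers and Pitman, 1981; Pal and Shkolnikov, 2013). The contribution here is that the curl constraints survive arbitrary marginalization and, together with constraints on the noise levels, exhaust the implications of the graph.

## 2 Stochastic Differential Equations, Graphs, and Compatibility

**Data generating process.** Let $V=O\sqcup H$ be finite, with observed nodes $O=\{1,\dots,d\}$, $d\ge2$, and latent nodes $H$. We consider real-valued processes

$$
dX^k_t=\mu_k(X_t)\,dt+\sigma_k(X_t)\,dW^k_t,\qquad k\in V,\quad t\in[0,1].\tag{1}
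$$

The Brownian motions $W^k$ are independent of each other and of $X_0$. Let $(\mathcal F_t)$ be the filtration generated by $X_0$ and $W$. We write $a_k=\sigma_k^2$ and $L=\sum_k(\tfrac12a_k\partial_k^2+\mu_k\partial_k)$.

Put $\langle x\rangle=(1+|x|^2)^{1/2}$. A smooth function $f$ is *tempered* if there is an $N$ such that $|\partial^\alpha f(x)|\le C_\alpha\langle x\rangle^{N(1+|\alpha|)}$ for all multi-indices $\alpha$. Tempered functions are closed under sums, products, compositions, differentiation and integration along a coordinate.

**Definition 2.1 (System).** A *system* is a solution of (1) on $[0,1]$ such that $\sigma_k>0$, the functions $\mu_k,\sigma_k,1/\sigma_k$ are tempered, and $\sup_t\mathbb E|X_t|^p<\infty$ for all $p$.

For example, it suffices that $X_0$ has all moments, the $\sigma_k$ are bounded away from zero, and all derivatives of the coefficients of positive order are bounded. Initial values may be dependent, so stationary systems are included. By ellipticity and the support theorem (Stroock and Varadhan, 1972), the law of $X_t$ charges every nonempty open set when $t>0$.

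Quantitative statements use, for integers $r\ge1$,

$$
\|f\|_r=\sum_{q=0}^r\ \sum_{k_1,\dots,k_q\in V}\ \sup_{t\le1}\big\|\partial_{k_1}\cdots\partial_{k_q}f(X_t)\big\|_{L^r},
\qquad
B_r=\max_{k\in V}\big(\|\mu_k\|_r+\|a_k\|_r+\|1/a_k\|_r\big).
$$

Every system has $B_r<\infty$. If the in-degrees and the relevant moments of the coefficients and their derivatives are bounded, then $B_r$ is bounded independently of $|V|$.

**Basic graph terminology.** A *graph* $\mathcal G$ is a directed graph on $O$, with parent sets $\mathrm{pa}(j)\subseteq O\setminus\{j\}$. A process may always depend on itself, and we do not record self-loops. The *skeleton* is the set of adjacent pairs. A graph is *oriented* if it has no two-cycle $i\rightleftarrows j$. Longer cycles are allowed.

**Definition 2.2 (Direct graph, compatibility).** The *direct graph* $\mathcal G_X$ of a system contains $i\to j$, for distinct $i,j\in O$, if $\mu_j$ or $\sigma_j$ depends on $x_i$. A graph $\mathcal G$ is *compatible* with the law of $X^O$ if some system $\tilde X$, with any finite set of latent nodes, has $\mathcal G_{\tilde X}\subseteq\mathcal G$ and $\tilde X^O\overset{\text{law}}=X^O$ as processes.

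Thus $\mathcal G_X$ is the subgraph induced on $O$ by the dependency graph of Manten et al. (2025), with self-loops omitted. Each of its edges is a directed edge of the latent projection. Edges with a latent endpoint are unrestricted, so latent processes may be confounders, mediators or parts of feedback loops.

## 3 A Complete Markov Property for Direct Graphs on Path Space

### 3.1 Curl and Separation

Define the normalized drift and its *curl* by

$$
\omega_k=\mu_k/a_k,\qquad F_{ij}=\partial_i\omega_j-\partial_j\omega_i .
$$

The edge $i\to j$ is absent exactly when neither $a_j$ nor $\omega_j$ depends on $x_i$. For a set $K$ we write $\partial_K=\prod_{k\in K}\partial_k$.

**Definition 3.1 (Invariants).** The *invariants* of a system are the functions $\partial_ia_j$ and $\partial_KF_{ij}$, for distinct $i,j\in O$ and $K\subseteq O\setminus\{i,j\}$. The *strength* of an invariant $f$ is $(\mathbb Ef(X_{1/2})^2)^{1/2}$.

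Invariants generally depend on latent coordinates. By full support, an invariant has strength zero if and only if it vanishes identically.

**Definition 3.2 (Curl-separation).** Distinct nodes $i,j$ are *curl-separated* by $K\subseteq O\setminus\{i,j\}$ in $\mathcal G$, written $i\perp_{\mathcal G}j\mid K$, if

$$
K\cup\{i\}\not\subseteq\mathrm{pa}(j)\quad\text{and}\quad K\cup\{j\}\not\subseteq\mathrm{pa}(i).
$$

For $K=\emptyset$, this says that $i$ and $j$ are not adjacent.

### 3.2 Invariants of the Observed Law

Consider first the case of unit noise. Multiply an increment of $X^i$ by the next increment of $X^j$, both over intervals of length $h$, and divide by $h^2$. Given the full past, the expectation tends to $\partial_i\mu_j+\mu_i\mu_j$. The second term, which carries the confounding, is symmetric in $i$ and $j$. Subtracting the same expression with $i$ and $j$ exchanged leaves $F_{ij}$. The resulting statistic is a rescaled signed area of the triangle formed by three consecutive observations.

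The mean of $F_{ij}$ can vanish by cancellation, so we need its square. For $k\in O$, call the operator $D_k=\partial_k+\omega_k$ and the operator of multiplication by $a_k$ *letters*. Attach to them the random variables

$$
\xi^{D_k}_{t,h}=\frac{X^k_{t+h}-X^k_t}{h\,a_k(X_t)},\qquad \xi^{a_k}_{t,h}=a_k(X_t).
$$

Both are determined by the path $X^k$, because $a_k(X_t)$ is the derivative of its quadratic variation. For a formal word $w=\ell_1\cdots\ell_m$, set

$$
T_w(t,h)=\prod_{q=1}^m\xi^{\ell_q}_{t+(q-1)h,\,h},
$$

and extend linearly to noncommutative polynomials. Let $w1$ be the function obtained by applying the operator $w$ to the constant $1$.

**Lemma 3.3 (Expansion).** Let $w$ have length $m$, and let $s\ge1$. There are tempered functions $g_1,\dots,g_{s-1}$ such that, for $h>0$ and $0\le t\le1-mh$,

$$
\Big\|\mathbb E[T_w(t,h)\mid\mathcal F_t]-(w1)(X_t)-\sum_{l=1}^{s-1}h^lg_l(X_t)\Big\|_{L^1}\le Ch^s,
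\qquad \|T_w(t,h)\|_{L^2}\le Ch^{-m/2}.
$$

The constant $C$ depends only on $m$, $s$ and an upper bound for $B_r$, where $r=r(m,s)$.

All proofs are in Appendix A. The commutator identities

$$
[D_i,D_j]=F_{ij},\qquad [D_k,f]=\partial_kf\tag{2}
$$

show that multiplication by any invariant $f$ is a nested commutator $p_f$ of letters. For example, $p_{\partial_ia_j}=[D_i,a_j]$ and $p_{\partial_kF_{ij}}=[D_k,[D_i,D_j]]$. As a formal polynomial, $p_f$ depends only on the indices of $f$.

**Proposition 3.4 (Global Markov property).** Every invariant $f$ satisfies

$$
\mathbb Ef(X_{1/2})^2=\lim_{h\downarrow0}\mathbb E\,T_{p_f^2}(\tfrac12,h).\tag{3}
$$

Hence the joint law of the processes indexing $f$ determines whether $f\equiv0$. If $\mathcal G$ is compatible with the law of $X^O$, then for all distinct $i,j\in O$,

$$
i\notin\mathrm{pa}(j)\ \Longrightarrow\ \partial_ia_j\equiv0,
\qquad
i\perp_{\mathcal G}j\mid K\ \Longrightarrow\ \partial_KF_{ij}\equiv0.\tag{4}
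$$

### 3.3 Gradients in the Presence of Latent Variables

The curl does not change when a gradient is added to $\omega$. The next theorem shows that latent processes can make any such change undetectable.

**Theorem 3.5 (Gradients are invisible).** Let $X$ be a system and let $\psi:\mathbb R^V\to\mathbb R$ be tempered. There is a system $\tilde X$ on $V\sqcup H'$, with $|H'|=d+1$, such that $\tilde X^V$ has the same law as $X$ and, for every $j\in O$,

$$
\tilde a_j=a_j,\qquad \tilde\omega_j=\omega_j+\partial_j\psi+\phi_j(x_j,x_{H'})
$$

for some function $\phi_j$. If $X$ is stationary, then so is $\tilde X$.

The term $\phi_j$ creates no edge between distinct observed nodes. For linear systems and quadratic $\psi$, there is an elementary construction in the spirit of stochastic realization theory (Lindquist and Picci, 2015).

**Example 3.6.** Let $dX=AX\,dt+dW$. Choose a symmetric $S\succ0$ such that $R=I-AS^{-1}-S^{-1}A^\top\succ0$, and consider

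$$
d\tilde X=\big((A-S)\tilde X+SY\big)dt+dW,\qquad dY=AY\,dt+R^{1/2}dW'.
$$

Here $\tilde X_0=X_0$, and $Y_0-X_0\sim N(0,S^{-1})$ is independent of $X_0$. The latent coordinates are those of $R^{-1/2}Y$.

Put $Z=Y-\tilde X$ and $J_t=W_t+\int_0^tSZ_u\,du$. Itô's formula gives $\operatorname{Cov}(Z_t)=S^{-1}$ and $\mathbb E[Z_tJ_u^\top]=0$ for $u\le t$. The Gaussian process $J$ is therefore a Brownian motion independent of $X_0$, and $d\tilde X=A\tilde X\,dt+dJ$. So $\tilde X$ has the law of $X$.

For $A=\begin{pmatrix}-1&0\\1&-1\end{pmatrix}$ and $S=\begin{pmatrix}\gamma&1\\1&\gamma\end{pmatrix}$ with $\gamma$ large, the excitatory edge $1\to2$ becomes an inhibitory edge $2\to1$.

### 3.4 A Characterization of Compatible Graphs

We can now state the main result.

**Theorem 3.7 (Characterization of compatible graphs).** For every system $X$ and every graph $\mathcal G$ on $O$, the following are equivalent.

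1. $\mathcal G$ is compatible with the law of $X^O$.
2. The implications (4) hold.
3. The implications (4) hold with $K$ restricted to $|K|\le2$.
4. For every $S\subseteq O$ with $2\le|S|\le4$, the induced subgraph $\mathcal G|_S$ is compatible with the law of $X^S$.

The theorem concerns each individual law. Within the class of systems, a graph therefore imposes no further equalities and no inequalities. The law supplies two kinds of statements, and any graph satisfying all of them is compatible:

- If $\partial_ia_j\not\equiv0$, then $i\to j$.
- If $\partial_KF_{ij}\not\equiv0$, then $K\cup\{i\}\subseteq\mathrm{pa}(j)$ or $K\cup\{j\}\subseteq\mathrm{pa}(i)$.

The number four cannot be reduced. Take unit noise, $\mu_2=\sin x_1\sin x_3\sin x_4$, and all other drifts zero. The complete graph on four nodes without $3\to2$ and $4\to1$ violates (4) for $(i,j,K)=(1,2,\{3,4\})$. Its three-node induced subgraphs have no curl-separations and are compatible.

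**Corollary 3.8 (Detectable adjacencies).** Nodes $i,j$ are adjacent in every compatible graph if and only if at least one of $F_{ij}$, $\partial_ia_j$, $\partial_ja_i$ is not identically zero. This condition depends only on the law of $(X^i,X^j)$.

Thus the only direct coupling that latent processes can explain away is an exactly reciprocal drift coupling, with $\partial_i\omega_j\equiv\partial_j\omega_i$.

### 3.5 Skeletons and Orientations

Call an edge $i\to j$ of $\mathcal G_X$ *rigid* if $\partial_ia_j\not\equiv0$, or if $\partial_i\partial_k\omega_j\not\equiv0$ for some $k\in O\setminus\{i,j\}$. Under constant noise, this means that the effect of $i$ on $j$ is modified by another observed parent of $j$.

**Theorem 3.9 (Observational equivalence of oriented graphs).** Suppose $\mathcal G_X$ is oriented. An oriented graph is the direct graph of a system with the same observed law if and only if it arises from $\mathcal G_X$ by reversing a set of non-rigid edges. The skeleton is determined by the bivariate laws, and the rigid edges by the laws of at most three processes.

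This parallels the characterization of Verma and Pearl (1990), with interactions in place of v-structures. It requires neither faithfulness nor causal sufficiency.

For instance, let a latent process $U$ enter all three of the drifts

$$
\mu_1=f_1(x_1,u),\qquad\mu_2=f_2(x_2,u),\qquad\mu_3=\tanh x_1\tanh x_2+f_3(x_3,u),
$$

with unit noise. No nontrivial E- or W-separation holds among the observed nodes. Nevertheless, $1\to3\leftarrow2$ is the only oriented direct graph that produces the observed law.

The sizes of effects are also accessible. If $a_j$ is constant and $j\to i$ is absent, Lemma 3.3 applied to $[D_i,D_j]$ identifies the average direct effect $\mathbb E[\partial_i\mu_j(X_t)\mid X^O_{[0,t]}]$.

Manten et al. (2025) assume independent initial values. When these have full support, they resolve the remaining directions.

**Proposition 3.10 (Independent initial values).** Suppose the $X_0^k$, $k\in V$, are independent and each has support $\mathbb R$. If $\mathcal G_X$ contains $i\to j$ but not $j\to i$, then $i\to j$ is an edge of every system with independent initial values and the same law of $(X^i,X^j)$. In particular, if $\mathcal G_X$ is oriented, the bivariate laws identify it among systems with independent initial values and oriented direct graphs.

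## 4 Causal Discovery from Finitely Many Paths

Suppose we observe $n$ independent copies of $X^O$. By Theorem 3.7, it suffices to examine the invariants $\partial_ia_j$ and $\partial_KF_{ij}$ with $|K|\le2$. There are at most $d^4$ of them.

**Algorithm 1.** The inputs are an integer $s\ge1$, a step $h\le1/(16s)$, a strength $\kappa$ and an error level $\delta$. For each of these invariants $f$:

1. On each path, compute $\displaystyle\hat T_f=\sum_{q=1}^s(-1)^{q-1}\binom sq\,T_{p_f^2}(\tfrac12,qh)$.
2. Split the paths into $\lceil8\log(d^4/\delta)\rceil$ blocks of equal size, discarding any remainder.
3. Report $f\not\equiv0$ if the median of the block averages exceeds $\kappa^2/2$.

The algorithm uses the values $X^k_t$ and $a_k(X_t)$, $k\in O$, at $8s+1$ times. For fixed $s$ it needs $O(nd^4)$ operations. For an oriented graph, $O(nd^2)$ operations give the skeleton and $O(nd^3)$ give the rigid edges.

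**Theorem 4.1 (Uniform recovery).** For every $s\ge1$ there is an $r$ such that, for every $B$, there are $c,C>0$ with the following property. Let $\kappa\in(0,1]$, $\delta\in(0,\frac12)$, $h=c\kappa^{2/s}$ and

$$
n\ge C\kappa^{-4-16/s}\log(d/\delta).
$$

For every system with $B_r\le B$, with probability at least $1-\delta$, Algorithm 1 reports every examined invariant of strength at least $\kappa$ and reports no vanishing invariant.

The protection against false reports needs no lower bound on signal strength. If all nonzero examined invariants have strength at least $\kappa$, the output describes exactly the set of compatible graphs. The degrees and the number of latent processes enter only through $B$.

Since $s$ is arbitrary, the exponent can be brought arbitrarily close to $4$. It cannot be smaller, even if complete paths are used.

**Theorem 4.2 (Lower bound).** There is a $c>0$, and for every $r$ a bound $B$, such that the following holds for $\kappa\in(0,1]$ and $n\le c\kappa^{-4}\log d$. Among systems with $B_r\le B$, no test based on $n$ observed paths distinguishes, with error probability at most $1/3$, an empty direct graph from one with a single edge whose curl has strength at least $\kappa$.

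## 5 Discussion and Conclusion

For smooth state-dependent SDEs, the observed law contains causal information that survives even when no nontrivial E- or W-separation does. With unrestricted latent processes, the constraints (4) characterize the compatible direct graphs. They involve at most four processes at a time and can be learned at a nearly optimal rate.

The results rely on independent Brownian drivers and on observing the system at a time scale finer than that of its latent dynamics, which the bound $B$ quantifies. They do not cover the general path-dependent coefficients allowed by Manten et al. (2025), and they concern direct edges rather than the whole latent projection. The latent processes in Theorem 3.5 may have observed parents, dependent initial values and drifts that are not globally Lipschitz. Restricting them can make more identifiable, as Proposition 3.10 shows. A natural open problem is the corresponding characterization when latent processes have no observed parents. Example 3.6 shows that edges of linear systems can be reversed even then.

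## Appendix A. Proofs

### A.1 Proof of the Global Markov Property

**Proof of Lemma 3.3.** Leibniz's rule and Hölder's inequality give

$$
\|fg\|_r\le2^r\|f\|_{2r}\|g\|_{2r},\qquad
\sum_k\|\partial_kf\|_r\le\|f\|_{r+1},\qquad
\|Lf\|_r\le2^{r+1}B_{2r}\|f\|_{2r+2}.\tag{5}
$$

By the Burkholder–Davis–Gundy inequality, $\|X^k_{t+h}-X^k_t\|_{L^p}\le Ch^{1/2}$. Hence every letter satisfies $\|\xi^\ell_{t,h}\|_{L^p}\le Ch^{-1/2}$, where $C$ depends only on $p$ and $B_{2p}$. Hölder's inequality gives the bound on $T_w$.

For tempered $g$, the moment assumption makes the stochastic integral in Itô's formula a martingale. Iterating that formula yields

$$
\mathbb E[g(X_{t+h})\mid\mathcal F_t]=\sum_{l=0}^N\frac{h^l}{l!}L^lg(X_t)+\int_0^h\frac{(h-u)^N}{N!}\,\mathbb E[L^{N+1}g(X_{t+u})\mid\mathcal F_t]\,du.\tag{6}
$$

Since $L(x_kf)=x_kLf+a_kD_kf$, we have

$$
L^l(x_kf)=x_kL^lf+A_lf,\qquad A_l=\sum_{q=0}^{l-1}L^q\,a_kD_k\,L^{l-1-q}.
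$$

Apply (6) to $x_kf$, and subtract $X^k_t$ times (6) for $f$. This gives

$$
\mathbb E[(X^k_{t+h}-X^k_t)f(X_{t+h})\mid\mathcal F_t]=\sum_{l=1}^N\frac{h^l}{l!}A_lf(X_t)+R',
$$

where

$$
R'=\int_0^h\frac{(h-u)^N}{N!}\,\mathbb E\big[(X^k_{t+u}-X^k_t)L^{N+1}f(X_{t+u})+A_{N+1}f(X_{t+u})\bigm|\mathcal F_t\big]du .
$$

Divide by $h\,a_k(X_t)$. For the letter $\ell=D_k$, with $S^\ell_l=a_k^{-1}A_{l+1}/(l+1)!$, we obtain from (5)

$$
\mathbb E[\xi^\ell_{t,h}f(X_{t+h})\mid\mathcal F_t]=\sum_{l=0}^{N-1}h^l(S^\ell_lf)(X_t)+R,\qquad\|R\|_{L^2}\le Ch^N\|f\|_{r'}.\tag{7}
$$

Here $r'$ depends only on $N$, and $C$ only on $N$ and $B_{r'}$. For $\ell=a_k$, (7) follows directly from (6), with $S_l^\ell=a_kL^l/l!$. In both cases $S_0^\ell=\ell$.

Take $N=s+m$. Apply (7) to the factors of $T_w$ from last to first, starting with $f=1$. The main terms form a polynomial in $h$ with constant coefficient $(w1)(X_t)$. By (5), the norms of all its coefficients, and of all intermediate functions, are bounded in terms of $m$, $s$ and one $B_r$. Each remainder is multiplied by at most $m-1$ earlier factors, so it contributes at most $Ch^{N-(m-1)/2}\le Ch^s$ in $L^1$. Terms of degree at least $s$ obey the same bound. ∎

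**Proof of Proposition 3.4.** By (2), $p_f^21=f^2$. Lemma 3.3 with $s=1$ gives (3).

Let $\tilde X$ witness compatibility. If $i\notin\mathrm{pa}(j)$, then $\partial_i\tilde a_j\equiv0$. If $i\perp_{\mathcal G}j\mid K$, then both terms of

$$
\partial_K\tilde F_{ij}=\partial_{K\cup\{i\}}\tilde\omega_j-\partial_{K\cup\{j\}}\tilde\omega_i
$$

contain a derivative with respect to a non-parent, and so vanish. By (3), corresponding invariants of $X$ and $\tilde X$ have equal strength. Thus (4) holds for $X$. ∎

### A.2 Adding One Latent Process

A *link* is a positive probability density $\pi(y\mid x)$ in $y\in\mathbb R$, indexed by $x\in\mathbb R^V$, with two properties. First, $\log\pi$ is tempered in $(x,y)$. Second, there are a tempered function $c(x)$, called the centre, and a constant $C$ such that

$$
\pi(y'\mid x)\le Ce^{-|y'-y|/C}\,\pi(y\mid x)\quad\text{whenever $y$ lies between $c(x)$ and $y'$.}\tag{8}
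$$

**Lemma A.1.** Given a system $X$ and a link $\pi$, there is a system $(\tilde X,Y)$ with one additional coordinate such that $\tilde X$ has the law of $X$ and

$$
\tilde a_k=a_k,\qquad\tilde\omega_k=\omega_k+\partial_k\log\pi\qquad(k\in V).
$$

It is stationary if $X$ is.

We use the superposition principle (Trevisan, 2016, Theorem 2.5). Let $(\nu_t)_{t\in[t_0,1]}$ be a weakly continuous curve of probability measures solving the Fokker–Planck equation of a diffusion operator. If the drift and the diffusion matrix are integrable against $\nu_t\,dt$, then the martingale problem has a solution on continuous paths with marginals $\nu_t$.

**Proof.** Put $Q(x,y)=\int_{-\infty}^y\pi(y'\mid x)\,dy'$, let $L$ act on $x$, and define

$$
v=\tfrac12\partial_y\log\pi-\frac{LQ}{\pi},\qquad
\tilde L=L+\sum_ka_k(\partial_k\log\pi)\,\partial_k+\tfrac12\partial_y^2+v\,\partial_y .
$$

*Regularity.* Average (8) over $y$ in a unit interval adjacent to $c(x)$. This gives $\pi(y'\mid x)\le C'e^{-|y'-c(x)|/C}$ for $|y'-c(x)|\ge1$. In particular, all moments of $\pi(\cdot\mid x)$ grow at most polynomially in $x$.

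Since $\log\pi$ is tempered, there is an $N$ with

$$
|\partial^\alpha(\pi^{\pm1})|\le C_\alpha\langle(x,y)\rangle^{N|\alpha|}\pi^{\pm1}.
$$

We claim that $|\partial^\alpha Q|\le C_\alpha\langle(x,y)\rangle^{N|\alpha|}\pi$ for $|\alpha|\ge1$. This is immediate if $\alpha$ includes a derivative in $y$. Otherwise,

$$
\partial^\alpha Q=\int_{-\infty}^y\partial^\alpha\pi\,dy'=-\int_y^\infty\partial^\alpha\pi\,dy'.
$$

Use the first expression when $y\le c(x)$ and the second when $y\ge c(x)$. The claim follows from (8) and $\langle(x,y')\rangle\le2\langle(x,y)\rangle\langle y'-y\rangle$. As $L$ has no term of order zero, Leibniz's rule shows that $LQ/\pi$ is tempered. So all coefficients of $\tilde L$ are tempered.

*Intertwining.* Let $\Lambda f(x)=\int f(x,y)\pi(y\mid x)\,dy$. By construction, $\frac12\partial_y^2\pi-\partial_y(v\pi)=L\pi$. For $f\in C_c^\infty$, integration by parts in $y$ therefore gives

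$$
L\Lambda f=\int\Big(\pi Lf+\sum_ka_k\,\partial_k\pi\,\partial_kf+fL\pi\Big)dy=\Lambda\tilde Lf.\tag{9}
$$

Hence the measures $\nu_t(f)=\mathbb E\,\Lambda f(X_t)$ solve the Fokker–Planck equation of $\tilde L$. They are weakly continuous in $t$, and each of their moments is bounded in $t$. Superposition gives a solution $(\tilde X,Y)$ on $[0,1]$ with these marginals. It is a system, and it is stationary if $X$ is. Since the coefficients are locally Lipschitz, solutions are unique in law for each initial distribution.

*Equality of path laws.* Let $t_1\le\dots\le t_m$, and put $G(x)=\prod_{l\le m}g_l(x_{t_l})$ with bounded positive measurable $g_l$. We show by induction on $m$ that, for bounded measurable $f$,

$$
\mathbb E[G(\tilde X)f(\tilde X_t,Y_t)]=\mathbb E[G(X)\Lambda f(X_t)]\qquad(t\ge t_m).\tag{10}
$$

The case $m=0$ was just proved. At $t=t_m$, (10) is the induction hypothesis applied to $g_mf$.

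Normalize both sides by their common mass. The left side then gives the marginals on $[t_m,1]$ of a solution of the martingale problem for $\tilde L$. By (9), the right side solves the Fokker–Planck equation, and it is bounded by a constant multiple of $\nu_t$. Superposition and uniqueness in law give (10). Taking $f=1$ shows that $\tilde X$ and $X$ have the same finite-dimensional distributions. ∎

### A.3 Proof of Theorem 3.5

We construct $d+1$ links whose logarithms sum to $\psi$ plus terms that each involve at most one observed coordinate. The first link reduces the problem to a function whose derivatives are controlled by one latent variable. Each later link replaces one observed argument of that function by a latent argument.

Subtracting $C+C\sum_{k\in V}x_k^{2N}$ from $\psi$ only changes the functions $\phi_j$. We may therefore assume $\psi\le0$.

**Step 1: Localization.** Choose three smooth functions on $\mathbb R$:

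- a positive probability density $\gamma$ with $\gamma(z)=c_0e^{-|z|}$ for $|z|\ge1$;
- a probability density $\beta$ supported in $[-2,-1]$;
- a nondecreasing function $\theta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For $\tau\le0$ let $\zeta(\tau)=\int\gamma(z)e^{\theta(z)\tau}dz$. This function takes values in $(0,1]$ and has bounded derivatives. With $z=|x|^2-u$, set

$$
\pi_0(u\mid x)=\gamma(z)e^{\theta(z)\psi(x)}+\big(1-\zeta(\psi(x))\big)\beta(z).
$$

This is a probability density in $u$. Since $\theta$ vanishes on the support of $\beta$,

$$
\log\pi_0=\log\gamma(z)+\theta(z)\psi+\log\big(1+(1-\zeta(\psi))\beta(z)/\gamma(z)\big),
$$

which is tempered. On $z\ge0$ the ratio $\pi_0/\gamma$ is nonincreasing in $z$, and on $z\le0$ it lies between $1$ and a constant. So (8) holds with centre $|x|^2$, and $\pi_0$ is a link.

Define $\psi_0$ by

$$
\log\pi_0(u\mid x)=\psi(x)-\psi_0(x,u)-|x|^2+u+\log c_0.\tag{11}
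$$

Then $\psi_0$ is tempered and vanishes when $|x|^2\ge u+1$. On its support, $\langle(x,u)\rangle\le2\langle u\rangle$. Hence there is an $N$ such that, with $\lambda=\lambda(u)=\langle u\rangle^{2N}$, the function $\chi=\psi_0$ satisfies

$$
|\partial^\alpha\chi|\le C_\alpha\lambda(u)^{|\alpha|}\qquad(|\alpha|\ge1),\tag{12}
$$

uniformly in all variables.

**Step 2: Replacing one argument.** Let $\chi$ be a tempered function of $x_k$, $u$ and other variables that satisfies (12). We display only the argument $x_k$. We construct a link of the form

$$
\pi(y\mid x_k,\dots)=e^{\chi(x_k)-\tilde\chi(y)}\,\lambda\rho\big(\lambda(y-x_k)\big),\tag{13}
$$

where $\tilde\chi$ is again tempered and satisfies (12). The construction adapts the inversion of convolutions of exponential densities (Hirschman and Widder, 1955).

Let $\mathcal A$ be the Fréchet algebra of smooth functions $q$ for which all the seminorms

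$$
[q]_l=\max_{|\alpha|\le l}\ \sup\ \lambda^{-|\alpha|}|\partial^\alpha q|
$$

are finite. By (12), and because every derivative of $\lambda^{-1}$ is $O(\lambda^{-1})$, the operator

$$
Mq=e^{\chi}\lambda^{-1}\partial_k(e^{-\chi}q)=\lambda^{-1}(\partial_kq-q\,\partial_k\chi)
$$

maps $\mathcal A$ into itself. Fix $C_1\ge1$ with $|\partial_k\chi|\le C_1\lambda$. Set $q_0=1$ and

$$
q_l=q_{l-1}-\varepsilon_l^2M^2q_{l-1},
$$

choosing the constants $\varepsilon_l>0$ successively so small that

$$
\varepsilon_1\le\frac1{2C_1},\qquad\varepsilon_l\le2^{1-l}\varepsilon_1,\qquad[q_l-q_{l-1}]_l\le2^{-l-1}.
$$

Then $q_l$ converges in $\mathcal A$ to a function $q$ with $\frac12\le q\le\frac32$. Thus $\tilde\chi=\chi-\log q$ is tempered and satisfies (12).

Let $\eta_1,\eta_2,\dots$ be independent with density $e^{-|z|}/2$. If $g,g',g''$ are $O(e^{C_1|z|})$, two integrations by parts give $g(0)=\mathbb E[(g-\varepsilon_l^2g'')(\varepsilon_l\eta_l)]$. Applied to $g(z)=(e^{-\chi}q_{l-1})(x_k+z/\lambda)$, this reads

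$$
(e^{-\chi}q_{l-1})(x_k)=\mathbb E\big[(e^{-\chi}q_l)(x_k+\varepsilon_l\eta_l/\lambda)\big].
$$

Iterate, and let $l\to\infty$. The integrands are dominated by $\frac32e^{-\chi(x_k)}\exp(C_1\sum_l\varepsilon_l|\eta_l|)$, which is integrable because $\prod_l(1-C_1\varepsilon_l)^{-1}<\infty$. With $Z=\sum_l\varepsilon_l\eta_l$, we obtain

$$
e^{-\chi(x_k)}=\mathbb E\,e^{-\tilde\chi(x_k+Z/\lambda)}.
$$

So (13) integrates to one when $\rho$ is the density of $Z$.

It remains to check the two properties of a link. Placing one derivative on each of the first $p$ convolution factors shows that $\rho$ is smooth, with $|\rho^{(p)}|\le\rho/(\varepsilon_1\cdots\varepsilon_p)$. With $Z'=Z-\varepsilon_1\eta_1$, we also have

$$
\rho(z)=\frac1{2\varepsilon_1}\mathbb E\,e^{-|z-Z'|/\varepsilon_1},\qquad\mathbb E\,e^{|Z'|/\varepsilon_1}<\infty.
$$

Hence $\rho(z)e^{|z|/\varepsilon_1}$ lies between two positive constants. It follows that $\log\rho$ and $\log\pi$ are tempered. If $y$ lies between $x_k$ and $y'$, then

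$$
\frac{\pi(y'\mid x_k,\dots)}{\pi(y\mid x_k,\dots)}\le Ce^{-(1/\varepsilon_1-C_1)\lambda|y'-y|}\le Ce^{-|y'-y|}.
$$

This is (8) with centre $x_k$.

**Step 3: Assembly.** For $k=1,\dots,d$, apply Step 2 to $\chi=\psi_{k-1}$ and the argument $x_k$. Call the new variable $y_k$ and the new function $\psi_k$. We obtain links $\pi_k$ with

$$
\log\pi_k=\psi_{k-1}-\psi_k+\log\lambda+\log\rho_k\big(\lambda(y_k-x_k)\big),
$$

where $\psi_k$ does not depend on $x_1,\dots,x_k$. Adding these identities to (11) gives

$$
\sum_{k=0}^d\log\pi_k=\psi(x)+\sum_{k=1}^d\Big(\log\rho_k\big(\lambda(u)(y_k-x_k)\big)-x_k^2\Big)+\Psi(x_H,u,y_1,\dots,y_d)
$$

for some function $\Psi$. Apply Lemma A.1 successively to $\pi_0,\dots,\pi_d$. This preserves the law of the original coordinates, their diffusion coefficients and stationarity. It adds to $\omega_j$ the derivative of the last display with respect to $x_j$. For $j\in O$, that derivative has the form $\partial_j\psi+\phi_j(x_j,u,y_j)$. ∎

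### A.4 Proofs of the Characterization

**Proof of Theorem 3.7.** *(1)⇒(4).* Use the same witness, and regard the nodes outside $S$ as latent.

*(4)⇒(3).* Apply Proposition 3.4 with observed set $S=K\cup\{i,j\}$. The premises of the implications depend only on $\mathcal G|_S$.

*(3)⇒(2).* Suppose $i\perp_{\mathcal G}j\mid K$. Choose $k\in(K\cup\{i\})\setminus\mathrm{pa}(j)$ and $l\in(K\cup\{j\})\setminus\mathrm{pa}(i)$. Then $K'=K\cap\{k,l\}$ also curl-separates $i$ and $j$. So $\partial_{K'}F_{ij}\equiv0$, and differentiation gives $\partial_KF_{ij}\equiv0$.

*(2)⇒(1).* For $S\subseteq O$ let

$$
N_S=\{j\in S:\ S\setminus\{j\}\not\subseteq\mathrm{pa}(j)\}.
$$

Any two distinct $i,j\in N_S$ are curl-separated by $S\setminus\{i,j\}$. Hence $\partial_{S\setminus\{j\}}\omega_j$ is the same function for all $j\in N_S$. Call it $\vartheta_S$, and set $\vartheta_S=0$ if $N_S$ is empty. Define the tempered function

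$$
\psi(x)=-\sum_{S\subseteq O}\int_0^{x_S}\vartheta_S(z_S,0_{O\setminus S},x_H)\,dz_S,
$$

where each $z_k$, $k\in S$, is integrated from $0$ to $x_k$.

Applying $\partial_S$ kills the summand indexed by $S'$ unless $S'\supseteq S$. If $S'\supsetneq S$, the result vanishes on $\{x_{O\setminus S}=0\}$. Therefore

$$
\partial_S\psi=-\vartheta_S\quad\text{on }\{x_{O\setminus S}=0\}.\tag{14}
$$

Fix $j\in O$, and put $f=\omega_j+\partial_j\psi$ and $J=O\setminus\{j\}$. The fundamental theorem of calculus, applied in each coordinate of $J$, gives

$$
f(x)=\sum_{K\subseteq J}\int_0^{x_K}\partial_Kf(z_K,0_{J\setminus K},x_j,x_H)\,dz_K .
$$

If $K\not\subseteq\mathrm{pa}(j)$, then $j\in N_S$ for $S=K\cup\{j\}$. The integrand is then $\vartheta_S+\partial_S\psi$, which vanishes by (14). So $f$ depends only on $x_j$, $x_{\mathrm{pa}(j)}$ and $x_H$. By hypothesis, the same is true of $a_j$. Theorem 3.5, applied to $\psi$, now gives a system with the same observed law whose direct graph is contained in $\mathcal G$. ∎

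**Proof of Corollary 3.8.** If one of the three invariants is nonzero, (4) forces an adjacency. If all three vanish, remove $i\to j$ and $j\to i$ from the complete graph. Only the pair $i,j$ can be curl-separated in the resulting graph, so it satisfies (4) and is compatible. The last assertion follows from (3). ∎

### A.5 Proofs about Orientations

**Proof of Theorem 3.9.** If $i\to j$ is an edge of an oriented direct graph, then $\partial_j\omega_i\equiv0$, so $F_{ij}=\partial_i\omega_j$. Thus $F_{ij}$ or $\partial_ia_j$ is nonzero. All invariants of a non-adjacent pair vanish. By (3), all oriented direct graphs of systems with the same bivariate laws have the same skeleton.

Let $\mathcal G$ be oriented and compatible. By (4), it contains every edge $i\to j$ with $\partial_ia_j\not\equiv0$. Now suppose $\partial_i\partial_k\omega_j\not\equiv0$ for distinct $i,j,k\in O$. Then $\mathcal G_X$ contains $i\to j\leftarrow k$, and

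$$
\partial_kF_{ij}=\partial_iF_{kj}=\partial_i\partial_k\omega_j\not\equiv0.
$$

If $\{i,k\}\not\subseteq\mathrm{pa}(j)$ in $\mathcal G$, then (4) forces both $\{j,k\}\subseteq\mathrm{pa}(i)$ and $\{i,j\}\subseteq\mathrm{pa}(k)$. This gives the two-cycle $i\rightleftarrows k$, a contradiction. So $\mathcal G$ contains every rigid edge, which proves necessity.

Conversely, let $\mathcal G$ arise by reversing non-rigid edges. It satisfies the first implication in (4). Suppose $\partial_KF_{ij}\not\equiv0$, and label the pair so that $i\to j$ is in $\mathcal G_X$. If $K=\emptyset$, the pair is adjacent in $\mathcal G$. If $K\ne\emptyset$, then $\partial_{K\cup\{i\}}\omega_j\not\equiv0$, so all edges from $K\cup\{i\}$ to $j$ are rigid and belong to $\mathcal G$. Hence (4) holds, and $\mathcal G$ is compatible. The direct graph of a witness is a subgraph of $\mathcal G$, hence oriented, and has the skeleton of $\mathcal G_X$. It therefore equals $\mathcal G$.

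Finally, in an oriented direct graph, at most one of $\partial_i\partial_k\omega_j$, $\partial_j\partial_k\omega_i$ and $\partial_i\partial_j\omega_k$ is nonzero. The first is nonzero exactly when both $\partial_kF_{ij}$ and $\partial_iF_{kj}$ are. By (3), the law of $(X^i,X^j,X^k)$ decides this. ∎

**Proof of Proposition 3.10.** If $\partial_ia_j\not\equiv0$, apply Proposition 3.4. Otherwise $F_{ij}=\partial_i\omega_j\not\equiv0$. Since $X_0$ has full support,

$$
\Gamma:=\mathbb E\big[(F_{ij}\,\partial_i\omega_j)(X_0)\big]>0 .
$$

In a system without the edge $i\to j$, the corresponding quantity is zero. It thus suffices to show that the law of $(X^i,X^j)$ determines $\Gamma$ among systems with independent initial values.

In any such system, the smooth function

$$
g(z)=\mathbb E\big[(F_{ij}\omega_j)(z,X_0^{V\setminus\{i\}})\big]
$$

is a version of $\mathbb E[(F_{ij}\omega_j)(X_0)\mid X_0^i=z]$. As $F_{ij}\omega_j=[D_i,D_j]D_j1$, Lemma 3.3 at $t=0$ shows that the bivariate law determines this conditional expectation. It determines $g$ everywhere, because $X_0^i$ has full support. Differentiating under the expectation gives

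$$
\Gamma=\mathbb E\,g'(X_0^i)-\mathbb E\big[(\omega_j\,\partial_iF_{ij})(X_0)\big].
$$

The last term is also determined by Lemma 3.3, since $\omega_j\,\partial_iF_{ij}=[D_i,[D_i,D_j]]D_j1$. The final assertion follows because Theorem 3.9 identifies the skeleton. ∎

### A.6 Proofs of the Sample Complexity Bounds

**Proof of Theorem 4.1.** Each $p_f^2$ is a signed sum of at most $64$ words of length at most $8$. The sum $\sum_{q=1}^s(-1)^{q-1}\binom sqq^l$ equals $1$ for $l=0$ and $0$ for $1\le l<s$. Lemma 3.3 therefore gives, for a suitable $r$ and a constant $C_0=C_0(s,B)$,

$$
\big|\mathbb E\hat T_f-\mathbb Ef(X_{1/2})^2\big|\le C_0h^s,\qquad\operatorname{Var}\hat T_f\le C_0h^{-8}.
$$

Choose $c\le1/(16s)$ so small that the bias is at most $\kappa^2/4$.

We now use the median-of-means argument (see Lugosi and Mendelson, 2019). For $C$ large enough, each block contains at least $64C_0h^{-8}\kappa^{-4}$ paths. By Chebyshev's inequality, a block average deviates from its mean by $\kappa^2/4$ or more with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/d^4$. A union bound shows that, with probability at least $1-\delta$, every median differs from the corresponding squared strength by less than $\kappa^2/2$. Both claims follow. ∎

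**Proof of Theorem 4.2.** Under the null hypothesis, let $X^1,\dots,X^d$ and one latent process $U$ be independent Brownian motions started at zero. Put $m=\lfloor d/2\rfloor$ and $\tau=3\kappa$. In alternative $q\le m$, give $X^{2q}$ the drift

$$
g_t=\tau\sin(U_t)\sin(X^{2q-1}_t).
$$

For all these systems, $B_r$ is bounded in terms of $r$ alone. Alternative $q$ has one direct edge, whose curl has strength $\frac\tau2\sqrt{1-e^{-2}}\ge\kappa$.

By Girsanov's theorem, the likelihood ratio of one observed path is

$$
Z_q=\mathbb E_U\exp\Big(\int_0^1g_t\,dX_t^{2q}-\frac12\int_0^1g_t^2\,dt\Big).
$$

Define $g'$ in the same way as $g$, using an independent copy $U'$ of $U$. Under the null hypothesis, integrating out $X^{2q}$ and using the symmetry $U'\mapsto-U'$ gives

$$
\mathbb EZ_q^2=\mathbb E\exp\int_0^1g_tg'_t\,dt=\mathbb E\cosh\int_0^1g_tg'_t\,dt\le e^{\tau^4/2}.
$$

The $Z_q$ depend on disjoint pairs of coordinates, so they are independent under the null hypothesis. For $n$ paths, the $\chi^2$-divergence of the uniform mixture of alternatives from the null law is therefore at most $(e^{n\tau^4/2}-1)/m$.

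If $n\le2\tau^{-4}\log(1+m/4)$, this divergence is at most $1/4$, and so is the total variation distance. Every test then errs with probability at least $3/8$ under the null hypothesis or under some alternative. Since $\log(1+m/4)$ is at least a constant multiple of $\log d$ for $d\ge2$, the theorem follows. ∎
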